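# Sortition without Counting: Near-Uniform Large Panels from an Arbitrary Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-entropy lottery for a citizens' assembly gives equal probability to all panels that meet the quotas. The known algorithm for it counts panels, in time exponential in the number $m$ of quotas. We show that, for large panels, search can replace counting. Our algorithm sets aside a small random reserve of the $n$ pool members and fills the other seats by a polynomial-time lottery. An arbitrary, even adversarial, solver then completes the panel from the reserve. On every instance, if the reserve has about $r$ members and a round succeeds with probability $\alpha$, the output is within total variation distance $O(r\sqrt{m\log(n)/K}/\alpha)$ of the maximum-entropy distribution. Here $K$ is an efficiently computable effective panel size.

We then study pools drawn independently from a smooth population, of size polynomial in the panel size $k$, with narrow quotas that do not force extreme selection probabilities. In this setting, sampling reduces to search. Any algorithm that finds one panel with exact quotas in random pools of size $s$ yields a sampler of any desired accuracy for panels polynomially larger than $s$ and $m$. For a fixed number of features, we obtain a polynomial-time sampler for $k^{\Omega(1)}$ quotas, none of which is relaxed.

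## 1 Introduction

A citizens' assembly owes much of its legitimacy to the lottery that selects it. Its organizers start from a *pool* of $n$ volunteers and choose a *panel* of $k$ of them, subject to *quotas* on features such as age, gender, and region. De Azevedo and Gölz [AG26] propose drawing this panel from the maximum-entropy distribution. This distribution is uniform over the feasible panels or, if selection probabilities are prescribed, proportional to a product of member weights. Since it is determined by the input, neither the organizers nor the details of an implementation can influence it.

The obstacle is computational. Their algorithm samples by counting, using a dynamic program with up to $n(k+1)^m$ states for $m$ quotas. Combined with rejection sampling, it handles most of their real instances, but it fails on eight with many features. On all eight, the LexiMin algorithm of Flanigan et al. [FGG+21] succeeds [AG26, App. C.1]. LexiMin only needs to *find* panels, which it does by integer programming.

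This contrast leads to our question: *Is drawing a maximum-entropy panel any harder than finding some panel?*

There are reasons to expect that it is. Solvers return atypical solutions. The classical reduction from sampling to search needs an oracle for all of NP [JVV86], so it cannot use an algorithm that only works on typical pools. For the closely related symmetric binary perceptron, there is evidence that sampling is hard where search is easy [EG24].

We show that, on random pools with narrow quotas, the two tasks are nevertheless equally hard, up to a polynomial change in the size of the instance.

### 1.1 Our Techniques and Results

Our algorithm, ReserveMaxEntropy, confines the solver to a small random *reserve* of pool members. A lottery fills the other seats so that the quotas are almost met. The solver learns only how many members with each feature value are missing, and it may supply them from the reserve however it likes.

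Our first result is that **the solver's discretion is nearly invisible** (Theorem 3.4). For every instance and every solver, a random reserve of about $r$ members gives a total variation error of
$$O\Big(\frac r\alpha\sqrt{\frac{m\log n}{K}}\Big).$$
Here $\alpha$ is the success probability of a round. The effective panel size $K$ is computed from calibrated selection probabilities (Section 2), and is $\Theta(k)$ when these are at most $1/2$. Since $\alpha$ can be estimated by running the algorithm, the guarantee can be checked without analyzing the pool or the solver.

The proof has two parts. An exact sampler for Gaussian-weighted quotas makes the output a mixture of maximum-entropy distributions, each conditioned on the solver's choice. A high-moment estimate shows that this conditioning averages out, even though feasible panels may form an $n^{-\Theta(m)}$ fraction of all candidates.

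We then turn to pools drawn independently from a *smooth* population, in which no feature value is nearly ruled out by the other features. Assume that the quotas are narrow, that no calibrated probability is extreme, and that $n\le k^{O(1)}$. The following results hold with high probability over the pool, for any accuracy $\varepsilon$, at cost polynomial in $n$ and $1/\varepsilon$.

- **Sampling reduces to search** (Theorem 4.4). Suppose that an algorithm finds a panel for one fixed set of exact quotas in random pools of size $s$. Then it can be used to sample, and approximately count, panels for all quotas as above. The panel size must exceed a fixed polynomial in $s$, $m$, the quota gap, and the inverses of the smoothness and of the algorithm's success probability.
- **Polynomially many quotas can be handled in polynomial time** (Corollary 4.6). For a fixed number $t$ of features with $V$ values each, smoothness $\Omega(1/V)$, and bounded quota gaps, it suffices that $V^{t/2+10}\le k^{1-\Omega(1)}$. The bound for the dynamic program is $k^{\Theta(V)}$.

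The theorems also cover the weighted distributions used by FairMaxEntropy [AG26]. They are asymptotic, and the polynomials are large. We do not claim a speed-up at the size of today's assemblies.

### 1.2 Related Work

Deciding whether a panel exists is NP-hard already for three features [FGG+21]. With two features and exact quotas, panels are degree-constrained subgraphs of a bipartite graph and can be sampled efficiently [JSV04]. General counting algorithms for integer programs, whether approximate [Dye03] or exact [AG26, DDH+26], are exponential in the number of constraints.

Barvinok and Hartigan [BH10] and Kuperberg, Lovett, and Peled [KLP17] derive asymptotic counts for many exact constraints from local limit theorems, but these do not give polynomial-time samplers. We take the calibrated product measure from [BH10]. Barvinok [Bar21] and Guo, Spielman, and Zhang [GSZ26] give algorithms for many *soft* constraints, whose solutions need not meet any quota exactly.

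Earlier solver-based samplers query a complete solver on modified instances of full size [JVV86, EGS12]. Aaronson [Aar10] shows that every sampling problem is equivalent to some search problem, but that problem is defined through Kolmogorov complexity. We know of no earlier reduction from sampling to the natural average-case search problem for systems of linear quotas.

Several of our ingredients have precedents. Sampling most variables and completing the rest is the idea of probabilistic divide-and-conquer [AD16], which needs the probability of a completion and samples the completion faithfully. We need neither. Our lottery uses Huber's sequential rejection scheme [Hub06], and our reserve is an absorber in the sense of [RRS06]. The planting lemma is a high-moment relative of the second-moment argument for spread distributions [MNSZ22] and of the square-root law in steganography [FKF09].

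## 2 Preliminaries

**Sortition.** The pool is $N=[n]$ with $n\ge2$. Each feature $f\in F$ assigns every member a value in a set $V_f$ with $|V_f|\ge2$, and $m:=\sum_f|V_f|\ge2$. A *panel* is a set of $k$ members that contains between $\ell_{f,v}$ and $u_{f,v}$ members with value $v$, for all $f$ and $v\in V_f$. The quotas are integers with $\sum_v\ell_{f,v}\le k\le\sum_vu_{f,v}$. We write $\Delta$ for an upper bound on the *gaps* $u_{f,v}-\ell_{f,v}$, and set
$$L:=\lceil m\ln(2n)\rceil\ge\max(m,3).$$

Fix a *base value* for each feature. Member $i$ is described by a vector $a_i\in\{0,1\}^d$ with $d\le m$. Its coordinate $0$ equals $1$, and it has an indicator coordinate $(f,v)$ for each non-base value $v$. Let $A$ be the matrix with columns $a_i$.

We identify sets with their indicator vectors, padded with zeros where necessary, and call $Ax$ the *profile* of $x$. Let $\mathcal Z\subseteq\mathbb Z^d$ be the set of profiles that comply with the panel size and all quotas, so that $x$ is a panel iff $Ax\in\mathcal Z$. We view $\ell$ and $u$ as vectors in $\mathbb Z^d$, with $\ell_0=u_0=k$.

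Given weights $\mu\in\mathbb R^N_{>0}$, our target is the distribution $\lambda(x)\propto\prod_{i\in x}\mu_i$ on panels. MaxEntropy is the case $\mu=\mathbf 1$. We ignore numerical precision and count real arithmetic operations, including $\exp$ and $\ln$.

**Calibration.** For $\theta\in\mathbb R^d$, set
$$p_i:=\frac{\mu_ie^{\langle\theta,a_i\rangle}}{1+\mu_ie^{\langle\theta,a_i\rangle}}.$$
We call $\theta$ a *calibration* if $\ell-1\le Ap\le u+1$ in every coordinate.

If a panel exists, a calibration is easy to compute. Find $\pi\in[0,1]^N$ with $\ell\le A\pi\le u$ by linear programming, and run gradient descent on
$$\sum_i\Big[\ln\big(1+\mu_ie^{\langle\theta,a_i\rangle}\big)-\pi_i\ln\big(\mu_ie^{\langle\theta,a_i\rangle}\big)\Big].$$
This function is nonnegative and $nm$-smooth, and its gradient is $Ap-A\pi$. The gradient therefore reaches norm at most $1$ within $O(nm\sum_i(1+|\ln\mu_i|))$ steps.

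Given a calibration, we define
$$D_i:=p_i(1-p_i),\qquad K:=\sum_iD_i,\qquad K_*:=n\min_iD_i .$$
If all $p_i\le1/2$, then $K\ge(k-1)/2$. If also all $p_i=\Omega(k/n)$, then $K_*=\Omega(k)$.

Let $\nu$ be the product distribution on $\{0,1\}^N$ with means $p_i$. We also write $\nu$ for its marginals. Let $h$ be the probability distribution on $\mathcal Z$ with $h(z)\propto e^{-\langle\theta,z\rangle}$, extended by zero outside $\mathcal Z$. The features are independent under $h$, so one-dimensional dynamic programs sample from $h$ and compute its normalizer. The exponential factors in $\nu$ and $h$ cancel, which gives
$$\lambda(x)=\frac{\nu(x)\,h(Ax)}{H}\le\frac{\nu(x)}H,\qquad\text{where } H:=\mathbb E_{\nu}[h(Ax)].\tag{1}$$

## 3 ReserveMaxEntropy: Sampling with an Arbitrary Solver

Fix a calibration and parameters $r\in[1,K]$ and $g\ge1$, and let $\kappa:=r/K$. The algorithm repeats the following round independently until one succeeds.

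1. Put each pool member $i$ on a *shortlist* $R$, independently with probability $\kappa D_i$. Thus $\mathbb E|R|=r$.
2. The solver chooses a *reserve* $T\subseteq R$ with $|T|\le g$ and a *draft* $\tau^0\in\{0,1\}^T$, or gives up.
3. The lottery of Lemma 3.1 draws a profile $b\in\mathcal Z$ and a set $x'\subseteq N\setminus T$, or aborts. It announces only $y:=b-Ax'$.
4. The solver returns some $\tau\in\{0,1\}^T$ with $A\tau=y$, or gives up. The output is $x'+\tau$.

Every output has profile $b$ and is therefore a panel. The solver may be randomized and computationally unbounded, and it may know everything about the pool. Its only restriction is that it learns nothing about the draw in step 3 beyond $y$.

The simplest solver takes $T=R$ with $g=2r$, drafts half of the reserve, and passes step 4 to an integer programming library.

### 3.1 Filling the Seats outside the Reserve

Let $\sigma:=C_0L^2(\Delta+1)$ for a large absolute constant $C_0$, and define
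$$\gamma(\xi):=e^{-\|\xi\|_2^2/(2\sigma^2)},\qquad\Sigma:=\sigma^2I+\sum_{i\in N}D_ia_ia_i^\top .$$
For a positive definite matrix $S$, write $\|z\|_S:=\sqrt{z^\top S^{-1}z}$. A reserve is *light* if $\sum_{i\in T}\|a_i\|_\Sigma\le1$. The lottery aborts on all other reserves.

Since $\sum_iD_i\|a_i\|_\Sigma^2\le m$, Markov's inequality and Cauchy–Schwarz give
$$\Pr[T\text{ is not light}]\le\Big(g\,\mathbb E\sum_{i\in R}\|a_i\|_\Sigma^2\Big)^{1/2}\le\sqrt{\kappa gm}.\tag{2}$$

**Lemma 3.1.** *There are an absolute constant $c_0>0$ and an integer $B$, depending only on $L$ and $\Delta$, with $L\le B=O(L^{5/2}(\Delta+1))$, such that the following holds. For every calibrated instance, one can compute a number $M\ge e^{-L}$ in polynomial time. Given any light reserve $T$ and draft $\tau^0$, a polynomial-time lottery returns each pair $(b,x')$ with probability exactly*
$$\frac{h(b)\,\nu(x')\,\gamma(b-Ax'-A\tau^0)}{M},\tag{3}$$
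*and aborts otherwise. With probability at least $c_0$, it returns a pair with $\|y-A\tau^0\|_\infty\le B$.*

The lottery decides on one member at a time, guided by a Gaussian estimate of what the undecided members will contribute. Enlarging this estimate slightly makes it a valid bound for rejection sampling, which is why (3) is exact. We defer the proof to Appendix A.

### 3.2 Planting a Small Assignment

Next, we study the effect of overwriting a few coordinates of a sample from $\nu$. Let $(T,\tau)$ be a random partial assignment such that
$$|T|\le g\quad\text{and}\quad\Pr[S\subseteq T]\le\prod_{i\in S}\kappa D_i\quad\text{for all }S\subseteq N.\tag{4}$$
Every reserve satisfies (4), because it is contained in the shortlist. For an event $W$, arbitrarily correlated with $(T,\tau)$, define the *planted density*
$$\Psi(x):=\mathbb E\Big[\mathbb 1_W\frac{\mathbb 1[x_T=\tau]}{\nu(\tau)}\Big]=\mathbb E\Big[\mathbb 1_W\prod_{i\in T}\Big(1+\frac{(\tau_i-p_i)(x_i-p_i)}{D_i}\Big)\Big].$$
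Expand the product as a sum over subsets $S\subseteq T$. Let $\Psi_{<j}$ and $\Psi_{\ge j}$ collect the terms with $|S|<j$ and $|S|\ge j$, respectively. In particular, $\Psi=\Pr[W]+\Psi_{\ge1}$.

**Lemma 3.2.** *Let $q\ge2$ be even, and suppose that $\omega:=2\sqrt{\kappa gq}\le1$. Then $\|\Psi_{\ge j}\|_{L^q(\nu)}\le2\omega^j$ for all $j\ge1$.*

*Proof.* Expand $\Psi_{\ge j}^q$ using $q$ independent copies of $(T,\tau,W)$, with reserves $T_1,\dots,T_q$. The terms are indexed by sets $S_l\subseteq T_l$ with $|S_l|\ge j$. Let $n_i$ be the number of these sets that contain $i$.

After taking the expectation over $x\sim\nu$, member $i$ contributes a factor $1$ if $n_i=0$ and a factor $0$ if $n_i=1$. If $n_i\ge2$, its factor has absolute value at most $D_i^{1-n_i}$, because $\mathbb E|x_i-p_i|^{n_i}\le D_i$.

Multiply the bound for each term by $\omega^{jq-\sum_in_i}\ge1$, and then drop the restriction $|S_l|\ge j$. Writing $N_i$ for the number of reserves that contain $i$, we obtain
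$$\mathbb E_\nu\big[\Psi_{\ge j}^q\big]\le\omega^{jq}\;\mathbb E\prod_i\Big(1+\sum_{c=2}^{N_i}\binom{N_i}{c}\omega^{-c}D_i^{1-c}\Big).$$
The factor of $i$ equals $1$ if $N_i\le1$. Otherwise, it is at most $(2/\omega)^{N_i}D_i^{1-N_i}\le\big(4/(\omega^2D_i)\big)^{N_i-1}$. With $U_l:=T_1\cup\dots\cup T_{l-1}$, the product is therefore at most
$$\prod_{l=2}^q\ \prod_{i\in T_l\cap U_l}\frac4{\omega^2D_i}.$$
Given $T_1,\dots,T_{l-1}$, condition (4) bounds the expectation of the $l$-th factor by
$$\sum_{S\subseteq U_l}\Pr[S\subseteq T]\prod_{i\in S}\frac4{\omega^2D_i}\le\Big(1+\frac{4\kappa}{\omega^2}\Big)^{(l-1)g}\le e^{(l-1)/q}.$$
Hence $\mathbb E_\nu[\Psi_{\ge j}^q]\le\omega^{jq}e^{q/2}$, and $e^{1/2}<2$. ∎

### 3.3 Closeness to the Maximum-Entropy Distribution

To transfer Lemma 3.2 from $\nu$ to $\lambda$, we need a lower bound on $H$. On arbitrary instances, $H$ can be exponentially small in $n$. It cannot be that small when the algorithm succeeds.

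**Lemma 3.3.** *If $8\kappa g\le1$ and a round succeeds with probability $\alpha\ge1/n$, then $H\ge e^{-12L}$.*

*Proof.* Let $W$ be the event that the round succeeds, and let $(T,\tau)$ be the solver's choice, taken to be empty on failure. Put $H_T(y):=\mathbb E_{x'\sim\nu}[h(y+Ax')]$, where $x'$ ranges over subsets of $N\setminus T$.

By (3), the lottery announces a given $y$ with probability at most $e^LH_T(y)$. At most $(n+1)^m\le e^L$ vectors $y$ can be completed. Thus
$$\Pr[W\text{ and }H_T(y)<e^{-4L}]\le e^{-2L}\le\alpha/2,$$
and so $\mathbb E[\mathbb 1_WH_T(y)]\ge e^{-4L}\alpha/2\ge e^{-5L}$.

On $W$ we have $y=A\tau$. Using $h\le1$ and Lemma 3.2 with $q=2$,
$$\mathbb E[\mathbb 1_WH_T(y)]=\mathbb E_\nu[h(Ax)\Psi(x)]\le\sqrt H\,\|\Psi\|_{L^2(\nu)}\le3\sqrt H.$$
It follows that $H\ge e^{-10L}/9\ge e^{-12L}$. ∎

From now on, let $q:=12L$, so that $\omega=\sqrt{48\kappa gL}$. If $\omega\le1$ and $H\ge e^{-q}$, then (1) and Lemma 3.2 show that every planted density satisfies
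$$\mathbb E_\lambda|\Psi_{\ge j}|\le\|\Psi_{\ge j}\|_{L^q(\lambda)}\le H^{-1/q}\,\|\Psi_{\ge j}\|_{L^q(\nu)}\le6\omega^j.\tag{5}$$

**Theorem 3.4.** *Consider any calibrated instance and any solver. If a round of ReserveMaxEntropy succeeds with probability $\alpha>0$, then its output distribution $\hat\lambda$, conditioned on success, satisfies*
$$d_{\mathrm{TV}}(\hat\lambda,\lambda)\le\frac{125}{\alpha}\sqrt{\frac{r\,g\,L}{K}}.$$

*Proof.* We may assume that the right-hand side is less than $1$. Then $\omega\le1$, and $\alpha\ge\sqrt\kappa\ge1/n$. Hence Lemma 3.3 and (5) apply.

Let $W$ and $(T,\tau)$ be as in the previous proof. Condition on the shortlist, the solver's random choices, and $y$, and suppose that the solver returns $\tau$. By (3), the conditional probability of $x'$ is proportional to
$$h(y+Ax')\,\nu(x')=h\big(A(x'+\tau)\big)\,\nu(x').$$
By (1), the output then has distribution $\lambda(\,\cdot\mid x_T=\tau)$. For every set $\mathcal B$ of panels, it follows that
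$$\alpha\,\hat\lambda(\mathcal B)=\mathbb E\big[\mathbb 1_W\,\lambda(\mathcal B\mid x_T=\tau)\big].\tag{6}$$

Let $\Lambda:=\lambda(x_T=\tau)/\nu(\tau)$. For any event $W'\subseteq W$, with planted density $\Psi'$, we have
$$\mathbb E\big[\mathbb 1_{W'}\,\Lambda\,\lambda(\mathcal B\mid x_T=\tau)\big]=\mathbb E_\lambda[\mathbb 1_{\mathcal B}\Psi'].$$
Therefore, (5) gives
$$\Big|\mathbb E\big[\mathbb 1_{W'}\,\Lambda\,\lambda(\mathcal B\mid x_T=\tau)\big]-\Pr[W']\,\lambda(\mathcal B)\Big|\le6\omega.\tag{7}$$

Apply (7) to the set of all panels, once with $W'=W\cap\{\Lambda>1\}$ and once with $W'=W\cap\{\Lambda\le1\}$. This shows that $\mathbb E[\mathbb 1_W|\Lambda-1|]\le12\omega$. Inserting the factor $\Lambda$ into (6) thus changes its right-hand side by at most $12\omega$. Finally, (7) with $W'=W$ yields
$$\alpha\,|\hat\lambda(\mathcal B)-\lambda(\mathcal B)|\le18\omega\le125\sqrt{\kappa gL}.\qquad∎$$

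**Discussion of the square root.** For $T=R$, the theorem tolerates reserves of size $o(\sqrt{K/L})$. The exponent of $K$ cannot be improved. Take $n=2k$ members with identical features, exact quotas, $p_i=1/2$, and $r=\sqrt K/2$. Let the solver draft half of the reserve, give up if $\|y-A\tau^0\|_\infty>B$, and otherwise seat members of a fixed half of the pool first. That half gains $(1+o(1))\,r/4$ seats. This is a quarter of the standard deviation of its asymptotically normal seat count, so the total variation distance stays bounded away from zero.

## 4 Sampling from Random Pools

We now construct solvers that succeed with constant probability, and we remove the remaining error. In this section, the feature values of the pool members are independent draws from a *population* $\mathcal D$ on $\prod_fV_f$. Features may be correlated, and the algorithm need not know $\mathcal D$.

### 4.1 From Exchanges to Samples

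**Definition 4.1.** An *exchange* for a coordinate $(f,v)$ is a pair of disjoint sets of members whose profiles differ by exactly the unit vector $e_{f,v}$. An *$(s,g_0,\beta)$-exchange finder* receives any coordinate $(f,v)$ and $s$ independent members from $\mathcal D$. With probability at least $\beta$, it returns an exchange for $(f,v)$ that uses at most $g_0$ of them.

**Theorem 4.2.** *Fix $\delta\in(0,1]$, and let $n$ be sufficiently large in terms of $\delta$. Let $\Delta\ge0$, and suppose that $\mathcal D$ has an $(s,g_0,\beta)$-exchange finder. With probability at least $1-1/n$, the pool has the following property.*

*For every panel size, all quotas with gaps at most $\Delta$, all weights $\mu$, and every given calibration with*
$$K_*\ge n^\delta\,m^8(\Delta+1)^2\,\frac{s\,g_0}{\beta},\tag{8}$$
*a panel exists. For every $\varepsilon\in(0,1)$, one can sample a panel from a distribution within total variation distance $\varepsilon$ of $\lambda$. One can also estimate the total weight of all panels within a factor $1\pm\varepsilon$ with probability $3/4$. Both tasks take an expected $\mathrm{poly}(n)\,(2/\varepsilon)^{O(1/\delta)}$ operations and calls to the finder.*

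*Proof.* **Preparing the reserve.** Set
$$J:=\lceil16B/\beta\rceil,\qquad s_0:=2B+(d-1)Js,\qquad\kappa:=8s_0/K_*,\qquad g:=4Bmg_0.$$
Since $s_0\le17Bms/\beta$, condition (8) gives $\omega^2=O(n^{-\delta}\log^8n)$. For large $n$, we thus have $\omega\le n^{-\delta/4}$, and $r=\kappa K$ lies in $[1,K]$.

The solver keeps each $i\in R$ with probability $\min_jD_j/D_i$ and orders the kept members randomly. Each pool member is then kept independently with probability $8s_0/n$, whatever the quotas and weights.

The first $2B$ kept members are *spares*. The next ones are split into $J$ blocks of size $s$ for each coordinate $(f,v)$, and the finder is run on every block. The preparation succeeds if at least $s_0$ members are kept and every coordinate receives at least $4B$ exchanges.

When the pool is also random, the blocks consist of independent draws from $\mathcal D$. By Chernoff bounds, the preparation then fails with probability at most $me^{-2B}\le1/(8n)$. By Markov's inequality, with probability at least $1-1/n$ the pool is such that the preparation succeeds with probability at least $7/8$. Fix such a pool.

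**Completing the panel.** The reserve consists of the spares and $4B$ exchanges per coordinate, so $|T|\le g$. The draft seats half of the spares. For each coordinate, it seats the first set of $2B$ exchanges and the second set of the other $2B$.

Let $\xi:=y-A\tau^0$. If $\|\xi\|_\infty>B$, the solver gives up. Otherwise, it seats or unseats $|\xi_0|$ spares to correct the panel size. This leaves an error of at most $2B$ in each other coordinate, which the solver removes by switching exchanges.

Let $W$ now denote the event that the preparation succeeds and the reserve is light. By (2), $\Pr[W]\ge3/4$. By Lemma 3.1, a round succeeds with probability $\alpha\ge3c_0/4$. In particular, a panel exists, and Lemma 3.3 shows that (5) holds.

**Identifying the bias.** A *rehearsal* runs steps 1 and 2 but skips the lottery. On $W$, it draws $\xi\in\{-B,\dots,B\}^d$ with probability $\gamma(\xi)/\Gamma$, where $\Gamma$ is the normalizer, and records the solver's answer $\tau$ to $y=A\tau^0+\xi$. The coordinates of $\xi$ are independent, so rehearsals are efficient.

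Let $\Psi$ be the planted density of a rehearsal with the event $W$. A real round outputs $x$ exactly when the lottery returns $(Ax,x_{N\setminus T})$ and the solver answers $x_T$. Hence, (3) and (1) give
$$\Pr[\text{a round outputs }x]=\frac{\Gamma}{M}\,h(Ax)\,\nu(x)\,\Psi(x)=\frac{\Gamma H}M\,\lambda(x)\,\Psi(x).\tag{9}$$
By (5), $\mathbb E_\lambda\Psi\le2$, so $\Gamma H/M\ge\alpha/2=\Omega(1)$.

**Removing the bias.** It suffices to achieve error $O(\varepsilon)$ for $\varepsilon\le1/20$. If $\varepsilon\le e^{-L}$, we use the weighted dynamic program of [AG26, Sec. 3.1 and App. A]. It counts and samples exactly, using $O(n(k+1)^m)=O(n/\varepsilon)$ states. So assume that $\varepsilon>e^{-L}$.

Let $j:=\lceil4\ln(6/\varepsilon)/(\delta\ln n)\rceil$. By (5), $\mathbb E_\lambda|\Psi_{\ge j}|\le\varepsilon$.

For a given $x$, the value $\Psi_{<j}(x)$ is the expectation of a quantity that can be computed from one rehearsal by evaluating elementary symmetric polynomials. Since $D_i\ge1/n$, this quantity has absolute value at most $n^{2j}$. Averaging $\lceil n^{4j}/\varepsilon^2\rceil=\mathrm{poly}(n)(2/\varepsilon)^{O(1/\delta)}$ fresh rehearsals gives an estimate $\hat\Psi$ with $\mathbb E|\hat\Psi-\Psi_{<j}(x)|\le\varepsilon$.

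We accept the output $x$ of a round with probability $1/\max(1,4\hat\Psi)$. By (9), a round outputs and accepts $x$ with probability
$$\frac{\Gamma H}{4M}\,\lambda(x)\,\chi(x),\qquad\text{where }\chi(x):=\mathbb E\Big[\frac{4\Psi(x)}{\max(1,4\hat\Psi)}\Big].\tag{10}$$
The denominator in $\chi$ is at least $1$, so
$$|\chi(x)-1|\le4\,\mathbb E|\hat\Psi-\Psi(x)|+\mathbb 1[\Psi(x)<1/4].$$
If $\Psi(x)<1/4$, then $|\Psi_{\ge1}(x)|>1/2$. By (5) and Markov's inequality, this has $\lambda$-probability at most $(12\omega)^q\le e^{-L}<\varepsilon$. Altogether, $\mathbb E_\lambda|\chi-1|\le9\varepsilon$. Accepted panels are therefore within total variation distance $9\varepsilon$ of $\lambda$.

By (10), a round ends in acceptance with probability $(1\pm9\varepsilon)\,\Gamma H/(4M)=\Omega(1)$. This bounds the running time. It also lets us estimate $H$ from $O(\varepsilon^{-2})$ rounds. The total weight of all panels equals $H\cdot\prod_i(1-p_i)^{-1}\cdot\sum_{z\in\mathcal Z}e^{-\langle\theta,z\rangle}$, and the last two factors are known. ∎

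### 4.2 Finding Exchanges

We call $\mathcal D$ *$\rho$-smooth* if each value of each feature has probability at least $\rho$, conditioned on the values of all other features. In a smooth population, the simplest exchanges come from the birthday paradox.

**Proposition 4.3.** *Let $\Pi:=\prod_f|V_f|$. Every $\rho$-smooth population has a $(\lceil2\sqrt\Pi\rceil+1,\,2,\,\rho^2/2)$-exchange finder that runs in time polynomial in its input.*

*Proof.* Without looking at feature $f$, select two of the $s$ members that agree on all other features. The uniform distribution maximizes the probability that no such pair exists, so this probability is at most $e^{-s(s-1)/(2\Pi)}\le1/2$. With conditional probability at least $\rho^2$, the first member has value $v$ and the second has the base value. ∎

More generally, any search algorithm can be turned into an exchange finder. A *collision* among $s$ members is a nonzero vector $c\in\{0,\pm1\}^s$ with $\sum_ic_ia_i=0$.

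Finding collisions is no harder than finding panels. Suppose that, with probability $\beta$, an algorithm finds a set with some fixed nonzero profile among $s$ random members. Running it on two disjoint groups finds a collision among $2s$ members with probability $\beta^2$.

**Theorem 4.4 (Sampling reduces to search).** *Let $\mathcal D$ be $\rho$-smooth. Suppose that an algorithm $\mathcal A$ finds a collision among $s$ independent members from $\mathcal D$ with probability at least $\beta$. Then the conclusion of Theorem 4.2 holds, with calls to $\mathcal A$, when (8) is replaced by*
$$K_*\ge n^\delta\,m^{10}(\Delta+1)^2\,\frac{s^4}{\rho^2\beta^2}.$$

*Proof.* We misreport one feature of one member to $\mathcal A$. Fix a feature $f$, and let $e_{f,v}:=0$ for its base value. Every collision uses some member. Hence, there are a position $j$ and a value $v^*\in V_f$ such that, with probability at least $\beta/(sm)$, member $j$ has value $v^*$ and $\mathcal A$ returns a collision with $c_j\ne0$.

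Now draw $s$ members, and report $v^*$ for member $j$ regardless of the true value. Let $Y$ consist of all feature values other than this one. Let $\varphi(Y)$ be the probability that $\mathcal A$ returns a collision for the reported values with $c_j\neq0$. By the choice of $j$ and $v^*$, we have $\mathbb E\varphi(Y)\ge\beta/(sm)$.

Given $Y$, the true value is independent of the run of $\mathcal A$, and it equals any prescribed $v$ with probability at least $\rho$. Normalize the sign of $c$ so that $c_j=1$. Then, with probability at least $\rho\beta/(sm)$, the true vectors satisfy
$$\sum_ic_ia_i=e_{f,v}-e_{f,v^*}.$$

Apply this to one group of $s$ members with the desired value $v$, and to a second group with the base value. The difference of the two results is an exchange for $(f,v)$. Trying all pairs $(j,v^*)$ takes at most $2sm$ calls to $\mathcal A$, and gives a $\big(2s,\,2s,\,(\rho\beta/(sm))^2\big)$-exchange finder. The claim follows from Theorem 4.2, applied with $\delta/2$ to absorb the constant factor. ∎

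Some assumption on search appears to be necessary. Consider $t$ independent unbiased binary features, and read groups of these bits as residues modulo a power of two. A collision then solves a random instance of the short integer solution problem. For $\mathrm{poly}(t)$ members and a suitable polynomial modulus, this problem is believed to be intractable [Ajt96].

### 4.3 Polynomial-Time Regimes

It remains to bound $K_*$ for quotas that are set before the pool is drawn. Let $\mu=\mathbf 1$. We call the quotas *$K_0$-attainable* if there is a function $p^0(a)=1/(1+e^{-\langle\theta^0,a\rangle})$ such that
$$\ell\le z^0:=n\,\mathbb E_{\mathcal D}[p^0(a)\,a]\le u\qquad\text{and}\qquad n\,p^0(a)(1-p^0(a))\ge K_0$$
for all possible member vectors $a$. The algorithm is given the target profile $z^0$, but not $\theta^0$.

For example, if $n\ge2k$, quotas that contain the proportional shares under $\mathcal D$ are $(k/2)$-attainable, with $p^0\equiv k/n$. Quotas that correct a self-selection bias are $\Omega(k)$-attainable if the correcting probabilities $p^0(a)$ lie between $\Omega(k/n)$ and $1/2$.

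**Proposition 4.5.** *Let $\mathcal D$ be $\rho$-smooth, and let the quotas be $K_0$-attainable. With probability $1-O\big(m^6k/(\rho^4K_0^2)\big)$ over the pool, a calibration with $K_*\ge K_0/3$ can be computed in polynomial time.*

We defer the proof to Appendix B.

**Corollary 4.6.** *Fix a constant $C\ge1$. Suppose that $n\le k^C$, and that the quotas have gaps at most $C$ and are $(k/C)$-attainable. Assume one of the following.*

1. *There are $t\le C$ features with $V$ values each, $\mathcal D$ is $1/(CV)$-smooth, and $V^{t/2+10}\le k^{1-1/C}$.*
2. *$\mathcal D$ is $1/C$-smooth and $m\le c\log k\log\log k$, for a small absolute constant $c>0$.*

*Then, with probability $1-o(1)$ over the pool as $k\to\infty$, the uniform distribution over panels can be sampled to any total variation distance $\varepsilon$ in expected time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* In both cases, Proposition 4.5 gives $K_*=\Omega(k)$ with probability $1-o(1)$.

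In the first case, use the finder of Proposition 4.3. The right-hand side of (8) is then $O(n^\delta V^{t/2+10})$, so Theorem 4.2 applies with $\delta=1/(2C^2)$.

In the second case, we apply Theorem 4.4 with $s=\lceil k^{1/5}\rceil$, $\beta=1$, and $\delta=1/(10C)$. To find collisions, we use the generalized birthday method [Wag02] with varying block lengths, an idea that appears in [KF15].

At the start of stage $j=0,1,\dots$, we hold at least $s/4^j$ signed sums of $2^j$ members each. They have disjoint supports and vanish on all coordinates processed so far. Each entry takes at most $2^{j+2}$ values, so grouping the sums by their next $\lfloor\log_2(s)/(2j+4)\rfloor$ coordinates creates at most $\sqrt s$ groups. Pair the sums within each group and subtract. For $j\le\frac18\log_2s$, this leaves at least $(s/4^j-\sqrt s)/2\ge s/4^{j+1}$ sums.

These stages can process $\Omega(\log s\log\log s)$ coordinates, which is at least $m$ if $c$ is small. Every remaining sum is then a collision. ∎

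## 5 Conclusion

One argument for maximum-entropy sortition is that it leaves nobody any discretion. Theorem 3.4 shows that a limited amount of discretion is statistically harmless, provided that it is exercised over a small random part of the pool and without sight of the other seats. This allows search to replace counting. For large panels from smooth random pools with narrow quotas, every advance in finding panels becomes an advance in sampling them.

The main open problem is the range in which the panel is not much larger than the number of quotas, where present assemblies lie. The square-root barrier prevents our argument from reaching it, and the perceptron results of [EG24] suggest that search and sampling may separate there. We also leave open exact sampling and an efficient treatment of wide quota gaps.

## Appendix A: Deferred Details for ReserveMaxEntropy

*Proof of Lemma 3.1.* Number the members of $N\setminus T$ as $1,\dots,n'$, and write $X_j:=x'_j-p_j$. Define the residuals
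$$z_0:=b-A\tau^0-\sum_{j=1}^{n'}p_ja_j,\qquad z_j:=z_{j-1}-X_ja_j,$$
so that $z_{n'}=b-Ax'-A\tau^0$. For either sign, let $w_\pm:=1\pm1/L$ and
$$\Sigma_j^\pm:=\sigma^2I+w_\pm\sum_{i=j+1}^{n'}D_ia_ia_i^\top,\qquad G_j^\pm(z):=\det\big(\Sigma_j^\pm/\sigma^2\big)^{-w_\mp/(2w_\pm)}\exp\Big(-\tfrac12\|z\|^2_{\Sigma_j^\pm}\Big).$$
Then $G_{n'}^\pm=\gamma$, and each determinant factor is at most $1$. Constants hidden in the next two steps do not depend on $C_0$.

**One step.** Let $\eta:=1/(C_1L)$ for a large absolute constant $C_1$, and take $C_0$ large compared to $C_1$. Put
$$\zeta:=e^{-\eta^2\sigma^2/(8m)}\le e^{-(C_0/C_1)^2L/8}.$$
We claim that, for all $z$ and with $x'_j\sim\nu$,
$$\mathbb E\,G_j^+(z-X_ja_j)\le G_{j-1}^+(z)+\zeta,\qquad\mathbb E\,G_j^-(z-X_ja_j)\ge G_{j-1}^-(z)-\zeta.\tag{11}$$

Fix a sign. Write $S:=\Sigma_j^\pm$ and $D:=D_j$, and set
$$\phi:=a_j^\top S^{-1}z,\qquad\psi:=a_j^\top S^{-1}a_j\le m/\sigma^2\le\eta^2.$$

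First, suppose that $|\phi|\le\eta$. We have $\mathbb EX_j=0$, $\mathbb EX_j^2=D$, and $|X_j|\le1$. A Taylor expansion therefore gives
$$\ln\frac{\mathbb E\,G_j^\pm(z-X_ja_j)}{G_j^\pm(z)}=\ln\mathbb E\,e^{X_j\phi-X_j^2\psi/2}=\frac D2(\phi^2-\psi)+O\big(\eta D(\phi^2+\psi)\big).$$
The Sherman–Morrison formula and the matrix determinant lemma give
$$\begin{aligned}\ln\frac{G_{j-1}^\pm(z)}{G_j^\pm(z)}&=\frac{w_\pm D\phi^2}{2(1+w_\pm D\psi)}-\frac{w_\mp}{2w_\pm}\ln(1+w_\pm D\psi)\\&=\frac D2(\phi^2-\psi)\pm\frac D{2L}(\phi^2+\psi)+O\big(\eta D(\phi^2+\psi)\big).\end{aligned}$$
For large $C_1$, the term $\frac D{2L}(\phi^2+\psi)$ dominates both error terms. Thus (11) holds in this case, even without $\zeta$.

Now suppose that $|\phi|>\eta$. By Cauchy–Schwarz, $\|z\|_S>\eta\sigma/\sqrt m\ge2$. Since $\|a_j\|_S\le1$ and $\Sigma_{j-1}^\pm\preceq2S$, both $\|z-X_ja_j\|_S$ and $\|z\|_{\Sigma_{j-1}^\pm}$ are at least $\|z\|_S/2$. Hence $G_j^\pm(z-X_ja_j)$ and $G_{j-1}^\pm(z)$ both lie in $[0,\zeta]$, and (11) holds again.

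**The starting value.** Let $Q:=\det(\Sigma/\sigma^2)^{-1/2}$. Since $I\preceq\Sigma/\sigma^2\preceq(n+1)I$, we have $e^{-L/2}\le Q\le1$.

Let $\Sigma':=\Sigma-\sum_{i\in T}D_ia_ia_i^\top$. Because $T$ is light, the positive semidefinite matrix $\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}$ has trace at most $1/4$. This implies that $\frac34\Sigma\preceq\Sigma'\preceq\Sigma$ and $\det\Sigma'\ge\frac34\det\Sigma$.

Moreover, $w_-\Sigma'\preceq\Sigma_0^\pm\preceq w_+\Sigma'$ and $d\le L$. Hence $\Sigma_0^\pm\succeq\Sigma/2$ and $\det\Sigma_0^\pm=\Theta(\det\Sigma)$. Since $|w_\mp/w_\pm-1|\le3/L$, the determinant factor of $G_0^\pm$ is $\Theta(Q)$.

For every $b\in\mathcal Z$, we have $z_0=(b-Ap)+\sum_{i\in T}(p_i-\tau_i^0)a_i$. Calibration and lightness give
$$\|z_0\|_\Sigma\le\frac{\sqrt m\,(\Delta+1)}\sigma+1\le2.$$
Therefore, $c_2Q\le G_0^\pm(z_0)\le C_2Q$ for absolute constants $0<c_2\le1\le C_2$. Choose $C_0$ so large that $n\zeta\le c_2Q/2$, and set $M:=2C_2Q\ge e^{-L}$.

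**The lottery.** Let $\Phi_j:=G_j^++(n'-j)\zeta$. Draw $b\sim h$, and continue with probability $\Phi_0(z_0)/M\le1$. For $j=1,\dots,n'$, give $x'_j$ each value in $\{0,1\}$ with probability
$$\nu(x'_j)\,\frac{\Phi_j(z_j)}{\Phi_{j-1}(z_{j-1})},$$
and abort with the remaining probability. By the first inequality in (11), the two probabilities sum to at most $1$. The product of all these probabilities telescopes to (3).

By the second inequality in (11), the lottery returns a pair with probability
$$\frac{\mathbb E_{b\sim h,\,x'\sim\nu}[\gamma(z_{n'})]}M\ge\frac{c_2Q-n\zeta}M\ge\frac{c_2}{4C_2}=:2c_0.$$
By (3), it returns a pair with $\|z_{n'}\|_\infty>B$ with probability at most $e^{L-B^2/(2\sigma^2)}$. This is at most $c_0$ for $B:=\lceil C_3\sigma\sqrt L\rceil$ with a large absolute constant $C_3$. ∎

## Appendix B: Deferred Details for Sampling from Random Pools

*Proof of Proposition 4.5.* For $w\in\mathbb R^d$, let $X^2:=\mathbb E_{\mathcal D}\langle w,a\rangle^2$. Conditioned on all features other than $f$, the variance of $\langle w,a\rangle$ is at least $\rho^2w_{f,v}^2$. Hence $|w_{f,v}|\le X/\rho$. Also, $|w_0|\le X+\sum_{f,v}|w_{f,v}|$. Together, these give $\|w\|_1\le2mX/\rho$.

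By Chebyshev's inequality, all entries of $\frac1n\sum_ia_ia_i^\top$ are within $\rho^2/(8m^2)$ of their means, except with probability $O(m^6/(\rho^4n))$. This is within the claimed bound, since $K_0^2\le kn$. In that case,
$$\frac1n\sum_i\langle w,a_i\rangle^2\ge\frac{\rho^2}{8m^2}\|w\|_1^2\quad\text{for all }w.\tag{12}$$

Consider the convex function $G(\theta):=\sum_i\ln(1+e^{\langle\theta,a_i\rangle})-\langle\theta,z^0\rangle$. Its gradient is $Ap-z^0$, and its Hessian is $\sum_iD_ia_ia_i^\top$. Let $\eta:=K_0\rho^2/(100m^2)$. We may assume that $\eta\ge1$, since the claim is vacuous otherwise.

Each coordinate of $\nabla G(\theta^0)$ has mean zero and variance at most $k$. Thus $\|\nabla G(\theta^0)\|_\infty\le\eta$, except with probability $mk/\eta^2$, which is again within the claimed bound.

On the ball $\|\theta-\theta^0\|_1\le1$, each $\langle\theta,a_i\rangle$ changes by at most $1$, so $D_i\ge K_0/(3n)$. By (12) and Taylor's theorem, on the boundary of this ball,
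$$G(\theta)\ge G(\theta^0)-\eta+\frac{K_0\rho^2}{48m^2}\ge G(\theta^0)+1.$$
By convexity, $G(\theta)\ge G(\theta^0)+1$ also holds outside the ball.

Any $\theta$ with $G(\theta)\le\min G+1/(2nm)$ therefore lies in the ball and has $K_*\ge K_0/3$. Since $G$ is $nm$-smooth, it also satisfies $\|\nabla G(\theta)\|_2\le1$, so it is a calibration.

Finally, $K_0\ge1$ implies that $|\langle\theta^0,a\rangle|\le\ln n$ for all possible $a$. The minimizer of $G$ thus has norm $O(m\log n)$, and gradient descent from $0$ finds such a $\theta$ in polynomial time. ∎
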